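# Break-Even: How Much Validation Data Does Gradient-Based Selection Need to Beat Random?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based data selection ranks training examples by their alignment with an estimated validation gradient. For Gaussian training updates, estimation noise shrinks the expected gain over random selection but never reverses it, whatever the budget. We ask how many validation examples are needed to beat random selection when the updates are not Gaussian, and we answer the question for all log-concave distributions. Let $\alpha$ be the selected fraction of a large pool. In units of the noise-to-signal ratio of one validation gradient, the worst-case break-even size is
$$\Theta\big(\log^2(1/\alpha)\,\log\log(1/\alpha)\big).$$
The upper bound holds in every dimension and for arbitrary training and validation covariances. When the noise has effective rank at least a constant times $\log^2(1/\alpha)$, the worst case falls to $\Theta(\log(1/\alpha))$. Thus, although the size of the gain deteriorates with the noise dimension, its sign can be guaranteed by a validation size that depends only on the budget and the noise level.

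## 1 Introduction

Targeted data selection scores each training example against a gradient computed on a small validation set and keeps the highest scores (Xia et al., 2024). The SUADS paper (Anonymous, 2026) isolates the cost of estimating that gradient. With isotropic Gaussian training updates, $M$ validation examples, and validation noise of variance $\sigma^2$ in each of $r$ directions, selection retains the fraction
$$\rho\approx\Big(1+\frac{(r-1)\sigma^2}{M\|\mu\|^2}\Big)^{-1/2}\tag{1}$$
of the best first-order gain over random selection. Here $\mu$ is the population validation gradient. The fraction is positive and does not involve the budget. That paper notes that results below random lie outside its analysis.

Both properties can fail for a skewed pool, even at first order. Noise favors examples with unusually large updates, and these may be the least useful ones. This raises a question that the Gaussian model cannot express: **how large must the validation set be before selection breaks even with random?**

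One might expect the answer to grow with $r$, since a reference becomes accurate only at $M\approx r\sigma^2/\|\mu\|^2$. For log-concave pools it does not. Write $p=\log(1/\alpha)$, and measure $M$ in units of $\sigma^2/\|\mu\|^2$. Our contributions are as follows.

- We prove that $O(p^2\log p)$ validation examples always suffice, and that $O(p)$ suffice when $r\ge Cp^2$. Both bounds allow arbitrary covariances and come with a quantitative gain (Theorem 1).
- We construct pools showing that both orders are optimal, including the factor $\log p$ (Theorem 2).
- As a tool, we bound the Gaussian width of the set of attainable selected means by $\sqrt{2pr}+Cp\sqrt{\log p}$ (Proposition 1). The leading constant is optimal, which is what lets the dimension cancel in Theorem 1.

## 2 Preliminaries

### 2.1 Preliminaries and Related Work on Gradient-Based Data Selection

We use the first-order model of Anonymous (2026). A training example with update $x$ has utility $\langle x,\mu\rangle$. The selector sees the mean $\hat\mu$ of $M$ validation gradients and keeps the $K$ of $N$ examples with the largest scores $\langle x,\hat\mu\rangle$. We work in the large-pool limit $K/N\to\alpha$. Appendix A.5 transfers the guarantee to finite pools.

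Anonymous (2026) extend Equation (1) to anisotropic Gaussians. Fan et al. (2026) also derive a selection gain under a Gaussian candidate model. Nayak et al. (2026) compare targeted and random selection empirically, and bound the advantage of a Wasserstein-optimal subset from above. To our knowledge, the break-even validation size has not been studied.

### 2.2 Other Related Work

At a fixed selection rate, scaling up the score noise cannot improve the selected mean (Lagziel & Lehrer, 2022; Lu & Smits, 2026). This monotonicity explains why there is a single threshold, but does not locate it. The effect of unequal score variances on who gets selected is studied by Emelianov et al. (2020).

The attainable selected means form the zonoid trimmed region of Koshevoy & Mosler (1997), which is closely related to the $L_p$-centroid body. Widths of centroid bodies were bounded by Paouris (2006) and Milman (2015). Following the optimal estimates for convex bodies of Bizeul (2026) and Paouris & Pathak (2026), Brazitikos (2026) proved the Gaussian width bound $C(\sqrt{pr}+p\sqrt{\log(er)})$. Applied directly to our question, it gives a sufficient size of order $pr+p^2\log(er)$. We remove the dependence on $r$, using that bound and the Kannan–Lovász–Simonovits (KLS) theorem as inputs.

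## 3 Analysis of the Break-Even Validation Size

### 3.1 Main Results

**Problem setup.** Throughout, $0<\alpha\le e^{-2}$ and $p=\log(1/\alpha)\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

**Assumption 1 (Log-concave updates).** *The update $x$ has a log-concave distribution with any mean and covariance $\Sigma_{\rm tr}$. Independently, the validation gradients are i.i.d. $\mathcal N(\mu,\Sigma_{\rm val})$. We assume that $\mu^\top\Sigma_{\rm tr}\mu>0$ and $\Sigma:=\Sigma_{\rm tr}^{1/2}\Sigma_{\rm val}\Sigma_{\rm tr}^{1/2}\ne0$.*

Define the noise-to-signal ratio and the effective rank of the noise by
$$\nu=\frac{\|\Sigma\|_{\rm op}}{\mu^\top\Sigma_{\rm tr}\mu},\qquad d=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|_{\rm op}}.$$
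In the setting of Equation (1), $\nu=\sigma^2/\|\mu\|^2$ and $d=r$. In general, $\nu/M$ is the parameter $q_{\rm A}$ of Anonymous (2026, Theorem 6).

**Definition 1 (Break-even size).** Let $\mathcal S(\hat\mu)$ be the top $\alpha$-fraction of the training distribution by score. The *standardized gain* is
$$g=\frac{\mathbb E_{\rm val}\,\mathbb E[\langle x,\mu\rangle\mid x\in\mathcal S(\hat\mu)]-\mathbb E\langle x,\mu\rangle}{\sqrt{\mu^\top\Sigma_{\rm tr}\mu}}.$$
Treating $M$ as a positive real parameter, the *break-even size* is $M^\star=\inf\{M:g>0\}$.

*Remark.* The expected retention $\rho$ is $g$ divided by the positive standardized gain of the oracle, so the two have the same sign. Gaussian pools have $M^\star=0$.

**Theorem 1 (Sufficient validation size).** *Under Assumption 1, suppose that either*

1. *$M\ge C\nu\,p^2\log p$, or*
2. *$d\ge Cp^2$ and $M\ge C\nu\,p$.*

*Then selection beats random, and*
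$$g\ge c\min\Big\{1,\sqrt{\frac{Mp}{\nu d}}\Big\}.\tag{2}$$

*Proof Sketch.* Let $F(s)$ be the expected mean score of the selected examples at signal strength $s=\sqrt{M/\nu}$. It is convex, and $g=F'(s)\ge(F(s)-F(0))/s$. Both values of $F$ contain a term of order $\sqrt{pd}$ that comes from fitting the noise, so we must show that these terms cancel.

For $d\le Cp^2$, a proximal decomposition of the noise bounds $F(0)$ from above, and a planted selection bounds $F(s)$ from below. Both bounds have leading term $\sqrt{2pd}$. For larger $d$, we replace the random selection threshold by a fixed one and show that the error is quadratic in the fluctuation of the selected fraction. Appendices A.1–A.5 give the full proof. □

**Implications.** For isotropic Gaussian pools, Equation (1) corresponds to a gain of order $\min\{\sqrt p,\sqrt{Mp/(\nu d)}\}$. Above the thresholds of Theorem 1, every log-concave pool therefore achieves a constant fraction of the Gaussian gain until that gain reaches one standard deviation. The cap is necessary because utilities may be bounded. At a fixed budget, $M\ge C_\alpha\nu$ suffices even when $d$ is so large that the reference is almost orthogonal to its target.

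### 3.2 Pools on Which Selection Loses to Random

The lower bounds need no anisotropy.

**Theorem 2 (Necessary validation size).** *Let $\Sigma_{\rm tr}=I_r$ and $\Sigma_{\rm val}=\sigma^2I_r$.*

1. *If $2\le r\le cp$, there is a log-concave pool with $\rho\le-1/3$ for every $M\le c\nu\,p^2\log r$.*
2. *There is a sequence of log-concave pools such that, for fixed $\alpha$ and $M/\nu$, and with $z_\alpha=\bar\Phi^{-1}(\alpha)$,*
$$\lim_{r\to\infty}\sqrt r\,g=\frac{\varphi(z_\alpha)}{\alpha}\Big(\sqrt{M/\nu}-\frac{z_\alpha}{\sqrt2}\Big).$$

*Proof Sketch.* In the first pool, rare large updates are possible only at low utility. In the second, the update norm decreases slightly with utility. See Appendix A.6. □

**Corollary 1 (Worst-case break-even size).** *The supremum of $M^\star/\nu$ under Assumption 1 has the following orders.*

| Class of instances | Worst-case $M^\star/\nu$ |
|---|---|
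| All dimensions and covariances | $\Theta(p^2\log p)$ |
| All instances with $d\ge Cp^2$ | $\Theta(p)$ |
| Isotropic, in a given dimension $2\le r\le cp$ | $\Theta(p^2\log r)$ |

*Remark.* At fixed $\nu$, lowering the noise dimension improves Equation (1). At small budgets it worsens the worst-case break-even size, from order $p$ to at least order $p^2$.

*Remark.* Some assumption on the pool is needed. Take $x=(Y,\sqrt2\,\mathbf 1_{\{Y=-1\}}\Gamma)$, where the utility $Y$ is a uniform sign and $\Gamma\sim\mathcal N(0,I_{r-1})$ is independent. This pool is isotropic. Under isotropic noise with $M\le\nu r/9$, the mass with $Y=-1$ that outscores every example with $Y=1$ exceeds $\bar\Phi(1/2)/2>e^{-2}$ with probability tending to one. Hence $\rho\to-1$ as $r\to\infty$.

## 4 Conclusion

An unbiased validation gradient can make selection worse than random at first order. For log-concave pools, a validation size independent of the dimension prevents this. We determined its worst-case dependence on the budget up to universal constants, both overall and for noise of high effective rank.

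## A Proofs

### A.1 Setup and Notation

Write $x=\mathbb Ex+\Sigma_{\rm tr}^{1/2}X$, where $X$ is log-concave and isotropic (mean zero, identity covariance) on the range of $\Sigma_{\rm tr}$. Identify this range with $\mathbb R^n$. Up to a shift and a positive factor, the score is $\langle X,v_s\rangle$, where
$$v_s=su+BG,\qquad s=\sqrt{M/\nu},\qquad u=\frac{\Sigma_{\rm tr}^{1/2}\mu}{\|\Sigma_{\rm tr}^{1/2}\mu\|},\qquad B=\Big(\frac{\Sigma}{\|\Sigma\|_{\rm op}}\Big)^{1/2},$$
and $G$ is standard Gaussian. Thus $\|B\|_{\rm op}=1$ and $\|B\|_{\rm HS}^2=d$. The standardized utility is $Y=\langle X,u\rangle$.

We use the following known results. In (F1) and (F2), $X$ is any isotropic log-concave vector.

**(F1) KLS theorem** (Bizeul et al., 2026, Theorem 1.1). For locally Lipschitz $f$, $\operatorname{Var}f(X)\le C\,\mathbb E\|\nabla f(X)\|^2$. A standard consequence is $\Pr(|f(X)-\mathbb Ef(X)|>y)\le Ce^{-cy}$ for 1-Lipschitz $f$.

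**(F2) Centroid-body width** (Brazitikos, 2026, Theorem 7.1). In dimension $k$,
$$\mathbb E_G\big(\mathbb E_X|\langle X,G\rangle|^p\big)^{1/p}\le C\big(\sqrt{pk}+p\sqrt{\log(ek)}\big).$$
The cited theorem covers $p\le k$. The case $p>k$ follows from $p=k$ by (F3).

**(F3) One-dimensional facts** (Brazitikos et al., 2014). A centered log-concave variable $S$ of variance one has $\Pr(S>0)\ge1/e$, density at least $c$ at zero, and a log-concave survival function. Also $\|S\|_{L^q}\le C(q/k)\|S\|_{L^k}$ for $q\ge k\ge1$.

**(F4) Gaussian inequalities.** Let $H$ be convex and let $G'$ be an independent copy of $G$.

- (a) If $J$ is a Lipschitz map with $\mathbb EJ(G)=0$, then $\mathbb EH(J(G))\le\mathbb EH(\frac\pi2DJ(G)G')$ (Pisier, 1986).
- (b) The function $y\mapsto\Phi^{-1}(\Pr(H(G)<y))$ is concave (Ehrhard, 1983).
- (c) If $W$ has density $q$ relative to the law of $G$, some coupling satisfies $\mathbb E\|W-G\|^2\le\mathbb E\|\nabla\log q(W)\|^2$ (Gross, 1975; Talagrand, 1996).

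For $v\ne0$, let $\Pi_v(t)=\Pr(\langle X,v\rangle>t)$ and define $t_v$ by $\Pi_v(t_v)=\alpha$. The mean selected score is (Rockafellar & Uryasev, 2000)
$$h(v)=\max_{0\le w\le1/\alpha,\ \mathbb Ew=1}\mathbb E[w(X)\langle X,v\rangle]=\min_t\Big\{t+\frac1\alpha\mathbb E(\langle X,v\rangle-t)_+\Big\}.\tag{3}$$
The minimum is attained at $t_v$, and $0<t_v\le h(v)$. The function $h$ is convex and positively homogeneous, and $\nabla h(v)$ is the selected mean of $X$.

Let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$. By (F3) and the inequalities of Hölder and Jensen,
$$c\|v\|\le h(v)\le e\|\langle X,v\rangle\|_{L^p}\le Cp\|v\|,\qquad h(v)\le\frac{p+\Lambda(\lambda v)}{\lambda}\quad(\lambda>0).\tag{4}$$
Also by (F3), the hazard rate $-(\log\Pi_v)'$ is nondecreasing. At every $t>0$ with $\Pi_v(t)>0$, it is at least
$$\max\Big\{\frac{\log(1/\Pi_v(t))-1}{t},\ \frac c{\|v\|}\Big\}.\tag{5}$$

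Finally, $F(s)=\mathbb Eh(v_s)$ is convex, with derivative the gain $g(s)$. Hence $g$ is nondecreasing and
$$g(s)\ge\frac{F(s)-F(0)}{s}.\tag{6}$$

The next lemma integrates the strong self-concordance estimate of Laddha et al. (2020). The dimension-free third-moment bound that it uses appears in Letwin (2026).

**Lemma 1 (Covariance of a tilt).** *If $\Lambda(\theta)<\infty$, then $\|\log\nabla^2\Lambda(\theta)\|_{\rm HS}^2\le C\langle\theta,\nabla\Lambda(\theta)\rangle$.*

*Proof.* Integrable log-concave functions have exponential tails, so $\Lambda$ has an open domain and is smooth there. Let $X_\tau$ be the exponential tilt of $X$ by $\tau\theta$. Let $A_\tau$ be its covariance and $\tilde X_\tau$ its centered, whitened version. For symmetric $Q$, (F1) gives
$$\operatorname{tr}\big(QA_\tau^{-1/2}A_\tau'A_\tau^{-1/2}\big)=\operatorname{Cov}\big(\langle Q\tilde X_\tau,\tilde X_\tau\rangle,\langle\theta,X_\tau\rangle\big)\le C\|Q\|_{\rm HS}\sqrt{\theta^\top A_\tau\theta}.$$
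For $Q=\log A_\tau$, the left side is $\frac12\frac{d}{d\tau}\|\log A_\tau\|_{\rm HS}^2$. Since $A_0=I$, we get $\|\log A_1\|_{\rm HS}\le C\int_0^1\sqrt{\theta^\top A_\tau\theta}\,d\tau$. Apply Cauchy–Schwarz and $\int_0^1\theta^\top A_\tau\theta\,d\tau=\langle\theta,\nabla\Lambda(\theta)\rangle$. □

### A.2 The Score Attained under Pure Noise

Let $\omega(d)$ be the supremum of $\mathbb Eh(BG)$ over all $n\times n$ matrices with $\|B\|_{\rm op}\le1$ and $\|B\|_{\rm HS}^2\le d$. It is finite by (4). Rescaling $B$ gives
$$\omega(d)\le\max\{1,\sqrt{d/p}\}\,\omega(p).\tag{7}$$

**Proposition 1 (Width with sharp leading constant).** *For every $d>0$, $\ \omega(d)\le\sqrt{2pd}+Cp\sqrt{\log p}$.*

Gaussian $X$ shows that $\sqrt2$ cannot be lowered.

*Proof.* In Steps 1–3, assume $d\ge C_1p$ with $C_1$ large, so that $\lambda=\sqrt{2p/d}$ is small. Fix an admissible $B$.

**Step 1: a proximal decomposition.** Define the even convex function
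$$f(v)=\frac{\Lambda(\lambda Bv)+\Lambda(-\lambda Bv)}{2\lambda}=\frac{\tilde\Lambda(\sqrt2\lambda Bv)}{2\lambda}.$$
Here $\tilde\Lambda$ is the log-Laplace transform of the isotropic log-concave vector $(X-X')/\sqrt2$, with $X'$ an independent copy of $X$.

Let $\Psi(y)=\min_v\{f(v)+\frac12\|y-v\|^2\}$, with minimizer $V(y)$, and put $J(y)=y-V(y)$. Both $V$ and $J$ are odd, and $J=\nabla\Psi=\nabla f(V)$. Differentiating gives
$$DJ=H(I+H)^{-1},\qquad H=\lambda B^\top AB,\qquad A=\nabla^2\tilde\Lambda(\sqrt2\lambda BV).$$
In particular $0\preceq DJ\preceq I$. By Lemma 1,
$$\kappa(y):=\|\log A\|_{\rm HS}^2\le C\lambda\langle V,J\rangle\le C\lambda\langle y,J\rangle.\tag{8}$$

Separating the eigenvalues of $A$ in $(1,2]$ from those above $2$ gives $A\preceq I+E_1+E_2$. Here $0\preceq E_1\preceq I$ with $\|E_1\|_{\rm HS}^2\le C\kappa$, and $E_2\succeq0$ has rank at most $C\kappa$. By Weyl's inequalities, after at most $C\kappa$ eigenvalues of $H$ are removed, the rest are dominated by those of $\lambda B^\top(I+E_1)B$. Therefore
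$$\operatorname{tr}DJ\le\lambda d+C\lambda\sqrt{d\kappa}+C\kappa\le\lambda d+C(p+\kappa),\qquad\|DJ\|_{\rm HS}^2\le C(p+\kappa).\tag{9}$$

**Step 2: the main part.** For $0<\tau\le1$, let $m_\tau=\mathbb E\operatorname{tr}DJ(\sqrt\tau G)\le n$. Gaussian integration by parts in (8) gives $\mathbb E\kappa(\sqrt\tau G)\le C\lambda m_\tau$. By (9), $m_\tau\le\lambda d+Cp+C\lambda m_\tau$. Since $\lambda$ is small and $\lambda^2d=2p$,
$$m_\tau\le\lambda d+Cp,\qquad\mathbb E\kappa(G)\le Cp.$$
As $\Psi(0)=0$, the heat equation yields
$$\mathbb Ef(V(G))\le\mathbb E\Psi(G)=\frac12\int_0^1m_\tau\,d\tau\le\frac{\lambda d}2+Cp.$$
The vector $V(G)$ is symmetric in law, so (4) gives
$$\mathbb Eh(BV(G))\le p/\lambda+\mathbb Ef(V(G))\le\sqrt{2pd}+Cp.$$

**Step 3: the remainder.** We have $\mathbb EJ(G)=0$ and $\mathbb E\|DJ(G)\|_{\rm HS}^2\le Cp$. Apply (F4a), condition on $G$, and use (7):
$$\mathbb Eh(BJ(G))\le\frac\pi2\,\mathbb E\,\omega\big(\|DJ(G)\|_{\rm HS}^2\big)\le C\omega(p).$$
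Since $h$ is subadditive and $G=V(G)+J(G)$,
$$\omega(d)\le\sqrt{2pd}+Cp+C\omega(p)\qquad(d\ge C_1p).\tag{10}$$

**Step 4: bounding $\omega(p)$.** Let $B$ be admissible for $\omega(p)$, and fix $L\ge C_1$. Split its singular value decomposition as $B_1+B_2$, where $B_1$ contains the singular values above $L^{-1/2}$.

The rank of $B_1$ is at most $Lp$. By Jensen's inequality, $\mathbb Eh(B_1G)$ is at most its value for the orthogonal projector onto the range of $B_1$. By (4) and (F2), applied to the marginal of $X$ on that range, this is at most $C_Lp\sqrt{\log p}$.

The matrix $\sqrt L\,B_2$ is admissible for $\omega(Lp)$. Hence (10) gives
$$\omega(p)\le C_Lp\sqrt{\log p}+Cp+CL^{-1/2}\omega(p),$$
with $C$ independent of $L$. A large universal $L$ yields $\omega(p)\le Cp\sqrt{\log p}$. Now use (10) if $d\ge C_1p$, and (7) otherwise. □

### A.3 The Score Attained with a Signal

**Proposition 2.** *For every $s\ge0$, $\ F(s)\ge cs+\sqrt{2pd}-C(p+\sqrt d)$.*

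*Proof.* Jensen's inequality gives $F(s)\ge h(su)\ge cs$, which settles the case $d\le p$. Assume $d>p$ and put $\lambda=\sqrt{2p/d}$.

**Step 1: planting a useful example.** Let $X^*$ be the tilt of $X$ by $\theta u$, where $\theta>0$ is a small universal constant. Write $m$ and $A$ for its mean and covariance. Since $Y$ has variance one and uniformly exponential tails, $\theta/2\le\langle m,u\rangle\le2\theta$. Lemma 1 then gives $\|A-I\|_{\rm HS}\le1$. Set
$$Z=B(X^*-m),\qquad W=\lambda Z+G_0,\qquad b(W)=\mathbb E[Z\mid W],$$
with $G_0$ an independent standard Gaussian. Then $|\mathbb E\|Z\|^2-d|\le\sqrt d$. By (F1), $Z$ satisfies a Poincaré inequality with a universal constant.

We bound $b$ by the contraction of the Gaussian channel, familiar from the proximal sampler (Chen et al., 2022). Let $k_i(z)=\mathbb Eb_i(\lambda z+G_0)$. Integration by parts and Bessel's inequality give $\|\nabla k_i(z)\|^2\le\lambda^2\mathbb Eb_i(\lambda z+G_0)^2$. Thus
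$$\mathbb Eb_i(W)^2=\operatorname{Cov}(Z_i,k_i(Z))\le C\lambda\big(\mathbb EZ_i^2\;\mathbb Eb_i(W)^2\big)^{1/2}.$$
Rearranging and summing over $i$ gives $\mathbb E\|b(W)\|^2\le C\lambda^2d\le Cp$.

**Step 2: coupling with the validation noise.** The density of $W$ relative to the standard Gaussian is $q(w)=\mathbb Ee^{\lambda\langle w,Z\rangle-\lambda^2\|Z\|^2/2}$, and $\nabla\log q=\lambda b$. Couple $G$ with $W$ as in (F4c), conditionally independently of $X^*$ given $W$. Then
$$\mathbb E\langle Z,G\rangle=\mathbb E\langle Z,W\rangle+\mathbb E\langle b(W),G-W\rangle\ge\lambda\mathbb E\|Z\|^2-\lambda\mathbb E\|b(W)\|^2.$$
Consequently,
$$\mathbb E\langle X^*,v_s\rangle\ge cs+\sqrt{2pd}-Cp.\tag{11}$$

**Step 3: the planted law nearly respects the budget.** Let $w$ be the conditional density of $X^*$ given $(W,G)$, relative to the law of $X$. By Bayes' rule,
$$\log w(X^*)=\theta\langle X^*,u\rangle-\Lambda(\theta u)+\tfrac12\lambda^2\|Z\|^2+\lambda\langle G_0,Z\rangle-\log q(W).$$
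The first two terms are bounded in $L^2$. The third is within $C\lambda^2\sqrt d\le C\sqrt p$ of $p$ in $L^2$, by the Poincaré inequality. The fourth has $L^2$ norm at most $C\sqrt p$. Finally, $\Pr(-\log q(W)>y)\le e^{-y}$. Hence
$$\|(\log w(X^*)-p)_+\|_{L^2}\le C\sqrt p.\tag{12}$$

**Step 4: comparison with top-fraction selection.** Fix $v\ne0$ and a probability density $w$ relative to the law of $X$. Put $S=\langle X,v\rangle$ and $T=(p-1)(S-t_v)_+/(2t_v)$. By (5), $\mathbb E[e^T;S>t_v]\le2\alpha$. Young's inequality $\alpha wT\le\alpha w\log_+(\alpha w)+e^T$, integrated over $\{S>t_v\}$, gives $\mathbb E[wT]\le2+\mathbb E[w(\log w-p)_+]$. Since $t_v\le h(v)$,
$$\mathbb E[wS]\le h(v)\Big(1+\frac4p\big(2+\mathbb E[w(\log w-p)_+]\big)\Big).$$

Apply this conditionally on $(W,G)$ with $v=v_s$. The function $h$ is $Cp$-Lipschitz, so the Gaussian Poincaré inequality gives $\|h(v_s)\|_{L^2}\le F(s)+Cp$. By Cauchy–Schwarz and (12),
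$$\mathbb E\langle X^*,v_s\rangle\le(1+Cp^{-1/2})F(s)+C\sqrt p.$$
Combining this with (11) proves the claim. □

### A.4 A Finer Estimate for High Effective Rank

**Proposition 3.** *There are universal constants $A_0,c_0>0$ such that $F(s)-F(0)\ge cs^2\sqrt{p/d}$ whenever $A_0\sqrt p\le s\le c_0\sqrt{d/p}$.*

*Proof.* In this proof let
$$\lambda=\sqrt{p/d},\qquad\varepsilon=\lambda s,\qquad\eta=p/\sqrt d.$$
Then $A_0\eta\le\varepsilon\le c_0$ and $\sqrt d\ge p/\varepsilon$. The constants $c,C$ below do not depend on $A_0\ge1$ or on the sufficiently small $c_0$.

Put $Z=BX$, $R=\|Z\|$ and $\xi=\eta|R-\sqrt d|+\varepsilon|Y|$. By (F1) and $\mathbb ER^2=d$, the variable $\xi/\varepsilon$ has uniformly exponential tails. The event $\Omega=\{\xi\le p/2\}$ therefore fails with probability at most $Ce^{-cp/\varepsilon}\le\alpha^2\varepsilon^4$. On $\Omega$ we have $|R-\sqrt d|\le\sqrt d/2$.

**Step 1: a deterministic threshold.** Consider $z$ with $\bar\Phi(z)\in[\alpha/2,2\alpha]$, so that $z\asymp\sqrt p$ and $\varphi(z)\asymp\alpha\sqrt p$. Let $t=z\sqrt d\asymp p/\lambda$. Given $X$, the score exceeds $t$ with probability $\bar\Phi(a)$, where $a=(t-sY)/R$. On $\Omega$,
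$$|a-z|\le\frac{C\xi}{\sqrt p},\qquad\varphi(a)\le C\alpha\sqrt p\,e^{C\xi},\qquad|\bar\Phi(a)-\bar\Phi(z)|\le C\alpha\xi e^{C\xi}.\tag{13}$$
Thus $\mathbb E\bar\Phi(a)=\bar\Phi(z)+O(\alpha\varepsilon)$. By continuity, we can fix $z$ in this range with $\mathbb E\bar\Phi(a)=\alpha$.

**Step 2: the gain at this threshold.** Define $U(y)=t+\alpha^{-1}\mathbb E(\langle X,v_y\rangle-t)_+$, averaging over both $X$ and $G$. By (3), $U(0)\ge F(0)$.

The bounds (13) also hold for $a=t/R$, with $\xi$ replaced by $\eta|R-\sqrt d|$, outside an event of probability at most $\alpha^2\eta^4$. Since $Y$ has mean zero and variance one,
$$|U'(0)|=\alpha^{-1}\big|\mathbb E[Y(\bar\Phi(t/R)-\bar\Phi(z))]\big|\le C\eta.$$
For $0\le y\le s$,
$$U''(y)=\frac1\alpha\mathbb E\Big[\frac{Y^2}R\,\varphi\Big(\frac{t-yY}R\Big)\Big]\ge c\lambda.$$
Indeed, on $\{\xi\le1\}$ the normal density here is at least $c\varphi(z)$, and $\mathbb E[Y^2;\xi\le1]\ge1/2$. Therefore
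$$\lambda\,(U(s)-F(0))\ge c\varepsilon^2-C\eta\varepsilon.\tag{14}$$

**Step 3: fluctuation of the selected fraction.** Let $\delta=\Pi_{v_s}(t)/\alpha-1$, a centered function of $G$. Use primes for an independent copy of $X$, and put $\vartheta=\langle Z,Z'\rangle/(RR')$. Plackett's (1954) identity gives
$$\alpha^2\,\mathbb E\delta^2=\mathbb E\int_0^\vartheta\varphi_y(a,a')\,dy,$$
where $\varphi_y$ is the standard bivariate normal density with correlation $y$. The integral is a covariance of two indicators, so its absolute value is at most one.

Conditioning on $X'$ shows that $\zeta=|\langle Z,Z'\rangle|/R'$ has uniformly exponential tails. On $\Omega$, $|\vartheta|\le2\zeta/\sqrt d$. So the event $\Omega\cap\Omega'\cap\{|\vartheta|\le1/2\}$ fails with probability at most $C\alpha^2\varepsilon^4$. On this event $|a|,|a'|\le C\sqrt p$, and the formula for $\varphi_y$ gives $\varphi_y(a,a')=\varphi(a)\varphi(a')e^{O(p|y|)}$. The integral then equals
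$$\varphi(a)\varphi(a')\big(\vartheta+O(p\vartheta^2e^{Cp|\vartheta|})\big).$$

The linear term, integrated over all of $\Omega\cap\Omega'$, is
$$\big\|\mathbb E[\mathbf 1_\Omega\,\varphi(a)Z/R]\big\|^2\le\mathbb E[\mathbf 1_\Omega\,\varphi(a)^2/R^2]\le C\alpha^2p/d,$$
because $\mathbb EZZ^\top\preceq I$. By (13), the remainder contributes at most $C\alpha^2\eta^2\,\mathbb E[\zeta^2e^{C(\xi+\xi'+\eta\zeta)}]\le C\alpha^2\eta^2$. Hence
$$\mathbb E\delta^2\le C(\eta^2+\varepsilon^4).\tag{15}$$

**Step 4: the cost of fixing the threshold.** Write $v=v_s$ and define
$$\hat h=t+\alpha^{-1}\mathbb E_X(\langle X,v\rangle-t)_+,\qquad\Delta=\hat h-h(v).$$
Then $U(s)-F(s)=\mathbb E\Delta$. By convexity of the objective in (3), $0\le\Delta\le|\delta|\,|t_v-t|$. We consider four cases that together cover all outcomes.

*Case $-1/2\le\delta\le0$.* The hazard rate on $[t_v,t]$ is at least $(p-1)/t\ge c\lambda$. Hence $t-t_v\le C|\delta|/\lambda$ and $\Delta\le C\delta^2/\lambda$.

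*Case $\delta>0$ and $\|BG\|\le2\sqrt d$.* Here $\|v\|\le Ct$. With $\ell=\log(1+\delta)$, (5) bounds the hazard rate beyond $t$ from below by
$$c\max\{p-1-\ell,1\}/t\ge c\lambda/(2+\ell).$$
Thus $t_v-t\le C\ell(2+\ell)/\lambda\le C\delta/\lambda$, and again $\Delta\le C\delta^2/\lambda$.

*Case $\|BG\|>2\sqrt d$.* This event has probability at most $e^{-d/2}$, and $\Delta\le t+\|v\|/\alpha$. Its contribution to $\mathbb E\Delta$ is at most $Cpe^{p-d/4}/\lambda\le C\varepsilon^4/\lambda$.

*Case $\delta<-1/2$.* We use Ehrhard's inequality as in Paouris & Valettas (2018). Whenever $\delta\le1/2$, (5) gives $h(v)\le\hat h\le t+C/\lambda$. Whenever $\delta\ge-1/2$, we have $h(v)\ge t_v\ge m:=t-C/\lambda$, by the first case or because $t_v>t$. By (15) and Chebyshev's inequality,
$$\Pr(h(v)<m)\le4\,\mathbb E\delta^2\le\Phi(-1),\qquad\Pr(h(v)<m+C/\lambda)\ge1/2.$$
By (F4b), the function $y\mapsto\Phi^{-1}(\Pr(h(v)<y))$ therefore has slope at least $c\lambda$ wherever it is finite to the left of $m$. Since $\varphi/\Phi\ge1$ on $(-\infty,-1]$,
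$$\Pr(h(v)<m-y)\le4e^{-c\lambda y}\,\mathbb E\delta^2\qquad(y\ge0).$$
In the present case $\Delta\le C/\lambda+(m-h(v))_+$, so its contribution is at most $C\,\mathbb E\delta^2/\lambda$.

**Step 5: conclusion.** Combining (14), (15) and Step 4,
$$\lambda\,(F(s)-F(0))\ge c\varepsilon^2-C(\eta\varepsilon+\eta^2+\varepsilon^4).$$
The right side is at least $c\varepsilon^2/2$ for $A_0$ large and $c_0$ small. □

### A.5 Proof of Theorem 1 and Generalization to Finite Pools

*Proof of Theorem 1.* Let $C_0=(A_0/c_0)^2$. If $d\ge C_0p^2$, the interval in Proposition 3 is nonempty. By (6), $g(s)\ge cs\sqrt{p/d}$ on that interval, and by monotonicity $g(s)\ge c$ to its right. This proves (2) for all $s\ge A_0\sqrt p$.

If $d<C_0p^2$, Propositions 1 and 2 give $F(s)-F(0)\ge cs-Cp\sqrt{\log p}$. By (6), $g(s)\ge c$ once $s\ge Cp\sqrt{\log p}$. Since $s^2=M/\nu$, both parts follow. □

**Finite pools.** Theorem 1 also holds, with adjusted constants, for the top $K$ of $N$ independent examples, provided that $\alpha=K/N\le e^{-2}/2$ and $K\ge C\log(d+p)$.

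To see this, condition on the reference and on the $(K+1)$-st largest score. The selected examples, taken in random order, are then i.i.d. from the top $\beta$-fraction, where $\beta\sim\mathrm{Beta}(K+1,N-K)$ is independent of the reference. So the finite-pool gain is $\mathbb Eg_\beta$, where $g_\beta$ is the gain at fraction $\beta$.

Theorem 1 applies when $\beta\in[\alpha/2,2\alpha]$. By binomial tail bounds, this fails with probability at most $2e^{-cK}$. Hölder's inequality gives $|g_\beta|\le C\log(e/\beta)$, which has $L^2$ norm at most $Cp$. The exceptional event thus contributes at most $Cpe^{-cK}$ in absolute value. The right side of (2) is at least $c/\sqrt d$ and absorbs this term.

### A.6 Proofs of Theorem 2 and Corollary 1

Take $B=I$ and $u=e_1$. Write $m=r-1$ and $G=(G_1,G')\in\mathbb R\times\mathbb R^m$.

*Proof of Theorem 2, part 1.* **Step 1: the pool.** Let $L=p/2$. Give $(y,w)\in\mathbb R\times\mathbb R^m$ the log-concave density proportional to $e^{-\|w\|_1}$ on
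$$Q=\{0\le y\le1,\ \|w\|_1\le L(1-y)\}.$$
This is a product of a uniform variable and $m$ Laplace variables, conditioned on an event of probability at least $1-m/L$. Each factor has a bounded fourth moment. So for $m\le cp$ we have $\mathbb Ey\ge0.4$, and the standard deviations $\sigma_y,\sigma_w$ of the coordinates lie between universal constants. By sign symmetry, $X=((y-\mathbb Ey)/\sigma_y,\,w/\sigma_w)$ is isotropic.

**Step 2: the selected set.** Up to a shift, the score is
$$\ell(y,w)=(s+G_1)y/\sigma_y+\langle w,G'\rangle/\sigma_w.$$
It equals $T=L\|G'\|_\infty/\sigma_w$ at some vertex $q$ of the base $Q\cap\{y=0\}$. With probability at least $0.9$, both $|G_1|\le2$ and $\|G'\|_\infty\ge c\sqrt{\log r}$. The condition $2\le r\le cp$ makes $p$ large. Hence, if $s\le c'p\sqrt{\log r}$ with $c'$ small, then $|s+G_1|/\sigma_y\le T/2$ on this event, and
$$-T\le\ell(y,w)\le T(1-y/2)\qquad\text{on }Q.$$
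On the set $q+(Q-q)/40\subset Q$, we have $\ell\ge0.95\,T$. This set has probability at least $40^{-r}e^{-L}>\alpha$. Every selected example therefore has $\ell\ge0.95\,T$, and hence $y\le0.1$.

It follows that the expected selected value of $y$ is at most $0.2$. The oracle's value is at most $1$, so
$$\rho\le\frac{0.2-\mathbb Ey}{1-\mathbb Ey}\le-\frac13.\qquad\square$$

*Proof of Theorem 2, part 2.* **Step 1: the pool.** Let $k=m/2+1$, let $V$ be gamma distributed with shape and rate $k$, and let $\Gamma\sim\mathcal N(0,I_m)$ be independent of $V$. Put $Y=\sqrt k(1-V)$ and $X=(Y,\sqrt V\,\Gamma)$. This vector is isotropic. It is log-concave because $(V,\sqrt V\,\Gamma)$ has density proportional to $\exp(-kv-\|w\|^2/(2v))$ on $\{v>0\}$.

**Step 2: expansion of the gain.** Implied constants in this step may depend on $\alpha$ and $s$. Given $G$, the score divided by $\|G'\|$ is $bY/\sqrt k+\sqrt V\gamma$, where $b=\sqrt k(s+G_1)/\|G'\|$ and $\gamma$ is a standard normal independent of $V$.

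The events $|b|>k^{0.1}$ and $|Y|>k^{0.1}$ have probabilities smaller than any power of $1/k$, so they contribute negligibly. For $|b|\le k^{0.1}$, the threshold $\tau$ of the rescaled score is bounded, by Chebyshev's inequality. If also $|Y|\le k^{0.1}$, the selection probability given $Y$ is
$$\bar\Phi\Big(\frac{\tau-bY/\sqrt k}{\sqrt{1-Y/\sqrt k}}\Big)=\bar\Phi(\tau)+\varphi(\tau)\Big(b-\frac\tau2\Big)\frac Y{\sqrt k}+O(k^{-0.6}).$$
Averaging over $Y$ gives $\tau=z_\alpha+O(k^{-0.6})$. Multiplying by $Y/\alpha$ and averaging gives the conditional gain
$$\frac{\varphi(z_\alpha)}{\alpha\sqrt k}\Big(b-\frac{z_\alpha}2\Big)+O(k^{-0.6}).$$
The claim follows from $\mathbb Eb\to s/\sqrt2$ and $r/k\to2$. □

*Proof of Corollary 1.* Theorem 1 gives the first two upper bounds. For the third, use (6) together with $F(s)\ge cs$ and $F(0)\le Cp\sqrt{\log r}$, which follows from (4) and (F2).

Part 2 of Theorem 2 gives the second lower bound, since $z_\alpha^2\asymp p$. Part 1 gives the third. The first follows from the third with $r=\lfloor cp\rfloor$ when $p$ is large, and from the second when $p$ is bounded. □

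## B Limitations

The results concern first-order utility, inner-product scores and Gaussian validation noise. They do not cover cosine scores or clustered references, and we do not claim that this mechanism caused the below-random results reported by Anonymous (2026). Real gradient pools need not be log-concave. The constants are not optimized, and the separation between $p$ and $p^2\log p$ matters only at very small budgets. Finally, Corollary 1 gives the worst case over each class in its table. The exact order at each individual dimension between $cp$ and $Cp^2$ remains open.
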